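# Exact Conditions for the Quantitative Representer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantitative representer theorem expresses the minimizer of a regularized expected risk as an integral of the kernel against a subgradient of the loss. Its known versions restrict the loss and the kernel so as to make the risk continuous. We remove these restrictions and determine when the integral formula survives. First, for every convex loss, measurable kernel, offset space and probability measure, we characterize the minimizers through a single coefficient function that satisfies a variational inequality. Second, for losses of growth order $p$, we give a necessary and sufficient condition on the kernel for the integral equations to characterize the minimizers. It can hold when the risk is nowhere continuous. Third, for $p$-bounded kernels and non-degenerate problems, we give a necessary and sufficient condition on the loss. As an application, we find the exact moment condition for smoothing splines on the half line.

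**Keywords:** representer theorem, unbounded kernels, convex integral functionals, offset space, smoothing splines

## 1. Introduction

A kernel method selects its estimator by balancing the fit to the data against a Hilbert space norm. If the data are described by a probability measure $\rho$ on $X\times Y$, empirical or not, the problem is

$$\min_{(f,g)\in\mathcal H\times\mathcal B}\Big\{\int V(y,f(x)+g(x))\,d\rho(x,y)+\lambda\|f\|_{\mathcal H}^2\Big\}.\tag{1}$$

Here $V$ is a convex loss, $\lambda>0$, and $\mathcal H$ and $\mathcal B$ are reproducing kernel Hilbert spaces (RKHS) with kernels $K$ and $K^{\mathcal B}$. De Vito, Rosasco, Caponnetto, Piana and Verri (2004, Theorem 2) proved that $(f^\lambda,g^\lambda)$ solves (1) if and only if some $\alpha\in L^q(\rho)$ satisfies the *representer system*

$$\alpha(x,y)\in\partial V(y,f^\lambda(x)+g^\lambda(x))\qquad\rho\text{-a.e.},\tag{2}$$

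$$f^\lambda(s)=-\frac1{2\lambda}\int K(s,x)\alpha(x,y)\,d\rho(x,y)\qquad s\in X,\tag{3}$$

$$0=\int K^{\mathcal B}(s,x)\alpha(x,y)\,d\rho(x,y)\qquad s\in X.\tag{4}$$

They assume that the loss grows at most like $|w|^p$, where $1/p+1/q=1$, and that $K(x,x)^{p/2}$ and $K^{\mathcal B}(x,x)^{p/2}$ are integrable.

Problem (1) makes sense without these assumptions, and simple models violate them. The exponential loss has no polynomial bound. Spline kernels fail the integrability condition for heavy-tailed inputs, and the kernel $e^{xs}$ fails it for standard Gaussian inputs. We ask what can be said about the minimizers in general, and exactly when they are described by (2)–(4).

We give three answers. Theorem 3 characterizes the minimizers with no growth or integrability hypothesis: condition (2) is kept, and (3)–(4) become a variational inequality. Theorem 8 identifies the kernels for which the 2004 statement holds unchanged. Its "only if" half holds exactly when the individual sections of the kernels are in $L^p$, and the full equivalence requires precisely one more condition, a truncation property. Theorem 11 answers the corresponding question for the loss.

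Section 2 compares these results with earlier ones, and Section 3 fixes the setting. Sections 4, 5 and 6 contain the three theorems, and Section 7 treats smoothing splines. The standard facts that we use are listed in the appendix.

## 2. Placing the Results in Context

Representer theorems for a finite sample go back to Kimeldorf and Wahba (1970). Versions for a general measure, with coefficients determined by the loss, are due to Zhang (2001), Steinwart (2003) and De Vito et al. (2004). Steinwart and Christmann (2008, Chapter 5) present the theory for Nemitski losses, and Christmann et al. (2009) handle heavy-tailed outputs by shifting a Lipschitz loss. Combettes et al. (2018) and Salzo and Suykens (2020) allow Banach feature spaces and general penalties, the former also vector outputs. In all these versions the risk is finite and continuous on the hypothesis space. The same is true if the condition on $K(x,x)$ is relaxed to the inclusion $\mathcal H\subset L^p$, which Carmeli et al. (2006) characterize.

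In convex analysis, the subdifferential of an integral was studied by Ioffe and Levin (1972). Correa et al. (2019, Theorem 2) write it as an integral of subgradients plus a normal cone, assuming that the integral has a point of continuity. Without that assumption, Correa et al. (2021, Theorem 3) obtain an intersection over all finite-dimensional subspaces, in which the subgradients may change with the subspace. Both papers allow infinite-valued integrands, which we do not.

To our knowledge, the following points are new:

- one coefficient function serves all directions at once, even if the risk has no point of continuity;
- the kernels for which (2)–(4) characterize the minimizers are determined exactly;
- the system can have spurious solutions even when every kernel section is bounded;
- finiteness of the risk on $L^p$ is necessary, under mild non-degeneracy conditions, for the system to be valid for all $p$-bounded kernels.

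Two ideas are borrowed. The proof of Theorem 3 follows the compactness and separation pattern of minimax theorems (Fan, 1953), with an extra step for divergent integrals. Lemma 9 adapts the argument by which Brezis and Browder (1979, 1982) identify a Sobolev duality pairing with an integral. In higher order, their argument relies on the truncations of Hedberg (1978). We also prove a converse: for kernels, truncation is necessary.

## 3. Notation and Assumptions

### 3.1 Input and Output Spaces

The sets $X$ and $Y$ are measurable spaces, $\rho$ is a probability measure on $Z=X\times Y$, and $\nu$ is its marginal on $X$. Functions on $X$ are also regarded as functions on $Z$. Throughout, $1\le p<\infty$ and $1/p+1/q=1$. We write $[0,w]$ for the segment joining $0$ and $w$, whatever the sign of $w$.

### 3.2 Loss Functions

**Definition 1** *A loss is a measurable function $V:Y\times\mathbb R\to\mathbb R$ that is convex in its second variable. It is a $p$-loss if*

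$$0\le V(y,w)\le a(y)+b|w|^p\qquad y\in Y,\ w\in\mathbb R,\tag{5}$$

*for some $b>0$ and some $\rho$-integrable function $a$.*

The second notion is that of De Vito et al. (2004). The first allows negative values, and so includes shifted losses. The subdifferential $\partial V$ refers to the second variable.

### 3.3 Hypothesis Space

We assume only that the *sections* $K_s=K(s,\cdot)$ and $K^{\mathcal B}_s$ are measurable. The span $\mathcal H_0$ of the $K_s$ is dense in $\mathcal H$, and convergence in an RKHS implies pointwise convergence. Hence all elements of $\mathcal H$, and likewise of $\mathcal B$, are measurable. Norms and scalar products without a subscript are those of $\mathcal H$. A measurable kernel is *$p$-bounded* if $\int K(x,x)^{p/2}d\nu<\infty$, which implies $\mathcal H\subset L^p(\nu)$.

### 3.4 Learning Functionals

The risk of a measurable function $v$ is $I[v]=\int V(y,v(x))\,d\rho$. It is $+\infty$ if the positive part of the integrand is not integrable. The set

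$$D=\{(f,g)\in\mathcal H\times\mathcal B: I[f+g]<+\infty\}$$

is convex.

**Definition 2** *A regularized solution is a minimizer of (1) whose risk is a real number.*

For a $p$-loss, every minimizer qualifies. We write $v^\lambda=f^\lambda+g^\lambda$. Whenever (3) or (4) is asserted, absolute convergence of the integral is part of the assertion.

## 4. The Regularized Solution for an Arbitrary Loss and Kernel

We state the general characterization, comment on it, and then prove it.

### 4.1 Main Theorem

**Theorem 3** *Let $V$ be a loss and $\lambda>0$. A pair $(f^\lambda,g^\lambda)$ with $I[v^\lambda]\in\mathbb R$ is a regularized solution if and only if there is a measurable $\alpha$ satisfying (2) such that, for every $(f,g)\in D$, the function $\alpha\,(f+g-v^\lambda)$ is integrable and*

$$\int\alpha\,(f+g-v^\lambda)\,d\rho+2\lambda\langle f^\lambda,f-f^\lambda\rangle\ge0.\tag{6}$$

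*Every such $\alpha$ has the following properties.*

1. *If $D$ contains a line with direction $(h,k)$, then $\alpha\,(h+k)$ is integrable and*
$$\int\alpha\,(h+k)\,d\rho+2\lambda\langle f^\lambda,h\rangle=0.\tag{7}$$
*In particular, (3) holds at each $s$ such that $I[tK_s]<+\infty$ for all $t\in\mathbb R$. The same is true of (4), with $K^{\mathcal B}_s$ in place of $K_s$.*
2. *If $V$ is a $p$-loss, then $\alpha\in L^q(\rho)$.*

We make three comments. First, item 1 involves one section at a time. For $K(x,s)=e^{xs}$ and standard Gaussian $\nu$, it gives (3) for every $p$-loss, although $K$ is not $p$-bounded for any $p$. For the loss $e^{-yw}$ with $y=\pm1$, it gives (3) for every $\rho$ whenever the sections are bounded, as they are for $\min\{x,s\}$ on $[0,\infty)$.

Second, suppose that $\mathcal B=\{0\}$ and that $\alpha h$ is integrable for all $h\in\mathcal H$. By item 4 of Proposition 13, the right side of (3) is then an element of $\mathcal H$. Inequality (6) says that $f^\lambda$ is its metric projection onto the closure of $D$.

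Third, this projection cannot be omitted. Take $K=1$ and $V(y,w)=e^{yw}$. Let $y\ge-1$ have negative mean and satisfy $\int e^{ty}d\rho=\infty$ for all $t>0$. Then $D=(-\infty,0]$, and (2) and (6) hold with $f^\lambda=0$ and $\alpha=y$. This is the only $\alpha$ allowed by (2), and it violates (3).

### 4.2 Proof of the Main Theorem

The difficulty is to produce $\alpha$. Each competitor in $D$ supplies its own coefficient function. We show that finitely many competitors can share one up to a small error, and conclude by compactness.

Let $A$ be the set of measurable functions satisfying (2), modulo null sets. It contains the one-sided derivatives $V'_\pm(y,v^\lambda(x))$, which are finite and measurable. For $u=(f,g)\in D$ put

$$h_u=f+g-v^\lambda,\qquad c(u)=2\lambda\langle f^\lambda,f-f^\lambda\rangle,\qquad\Phi(\alpha,u)=\int\alpha h_u\,d\rho+c(u).$$

Every $\alpha\in A$ satisfies

$$\alpha h_u\le V(y,f+g)-V(y,v^\lambda)\qquad\rho\text{-a.e.}\tag{8}$$

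The right side has integrable positive part. Thus $\Phi(\alpha,u)\in[-\infty,\infty)$, and it is finite exactly when $\alpha h_u$ is integrable.

**Proof** [of Theorem 3] Suppose that (2) and (6) hold. Integrating (8) and using $\lambda\|f\|^2-\lambda\|f^\lambda\|^2\ge c(u)$ shows that $(f^\lambda,g^\lambda)$ is a minimizer.

Conversely, let $(f^\lambda,g^\lambda)$ be a regularized solution. Put

$$M=\max\{|V'_-(y,v^\lambda)|,|V'_+(y,v^\lambda)|\},\qquad d\mu=(1+M)^{-2}d\rho.$$

The measures $\mu$ and $\rho$ have the same null sets. The set $A$ is bounded, closed and convex in $L^2(\mu)$, hence weakly compact. For $u\in D$ and $\varepsilon>0$ consider the convex set

$$A(u,\varepsilon)=\{\alpha\in A:\Phi(\alpha,u)\ge-\varepsilon\}.$$

It is norm closed. Indeed, a convergent sequence has a subsequence $\alpha_n\to\alpha$ a.e., and Fatou's lemma with the upper bound (8) gives $\Phi(\alpha,u)\ge\limsup_n\Phi(\alpha_n,u)$. Being convex, the set is also weakly closed.

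By Lemma 5 below, these sets have the finite intersection property. Any $\alpha$ in their intersection satisfies (6), including the integrability requirement.

For item 1, suppose that $u_0+t(h,k)\in D$ for all $t$. Subtracting the integrands at $t=1$ and $t=0$ shows that $\alpha(h+k)$ is integrable. The function $t\mapsto\Phi(\alpha,u_0+t(h,k))$ is affine and nonnegative on $\mathbb R$, so its slope vanishes. This is (7). The directions $(K_s,0)$ and $(0,K_s^{\mathcal B})$ give (3) and (4).

For item 2, we have $(0,0)\in D$, so $\alpha v^\lambda$ is integrable. By (2) and (5), almost everywhere,

$$\sup_{w\in\mathbb R}\,(\alpha w-b|w|^p)\le\alpha v^\lambda+a(y).$$

If $p>1$, the left side is a fixed positive multiple of $|\alpha|^q$. If $p=1$, its finiteness forces $|\alpha|\le b$. ■

In the next two lemmas, $u^\lambda=(f^\lambda,g^\lambda)$ is a regularized solution. By minimality, the risk is then real-valued on $D$.

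**Lemma 4** *For every $u\in D$ there is $\alpha_u\in A$ with $\Phi(\alpha_u,u)\ge0$.*

**Proof** Let $\alpha_u$ equal $V'_+(y,v^\lambda)$ where $h_u\ge0$, and $V'_-(y,v^\lambda)$ elsewhere. The integrable functions

$$Q_t=\frac{V(y,v^\lambda+th_u)-V(y,v^\lambda)}t,\qquad0<t\le1,$$

decrease to $\alpha_uh_u$ as $t\downarrow0$. Comparing $u^\lambda$ with $u^\lambda+t(u-u^\lambda)$ gives

$$\int Q_t\,d\rho+c(u)+t\lambda\|f-f^\lambda\|^2\ge0.$$

The claim follows by monotone convergence. ■

**Lemma 5** *Given $u_1,\dots,u_n\in D$ and $\varepsilon>0$, there is $\alpha\in A$ with $\Phi(\alpha,u_i)\ge-\varepsilon$ for all $i$.*

**Proof** Let $A'$ be the convex set of those $\alpha\in A$ for which every $\alpha h_{u_i}$ is integrable. We first show that it is not empty. Put $\bar u=\frac1n\sum_iu_i$ and $\alpha^0=\alpha_{\bar u}$. By Lemma 4, the sum $\sum_i\alpha^0h_{u_i}=n\alpha^0h_{\bar u}$ is integrable. Each term has integrable positive part by (8), so each term is integrable. Hence $\alpha^0\in A'$.

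If the lemma fails, the nonempty convex set $\{(\Phi(\alpha,u_i))_{i=1}^n:\alpha\in A'\}$ is disjoint from $[-\varepsilon,\infty)^n$. Separation in $\mathbb R^n$ gives weights $t_i\ge0$ with sum one such that, for $u=\sum_it_iu_i\in D$,

$$\Phi(\alpha,u)\le\sum_it_i\Phi(\alpha,u_i)\le-\varepsilon\qquad\text{for all }\alpha\in A'.\tag{9}$$

The function $\alpha_u$ need not belong to $A'$. For $j\ge1$, let $\alpha^j$ equal $\alpha_u$ on the set where $|\alpha_u|\sum_i|h_{u_i}|\le j$, and $\alpha^0$ elsewhere. Then $\alpha^j\in A'$ and $\alpha^j\to\alpha_u$ pointwise. Both $\alpha_uh_u$ and $\alpha^0h_u$ are integrable, so dominated convergence gives $\Phi(\alpha^j,u)\to\Phi(\alpha_u,u)\ge0$. This contradicts (9). ■

### 4.3 Vector Outputs and Other Penalties

The argument uses no topology on the hypothesis space, and it extends as follows.

**Proposition 6** *Let $W$ be a separable reflexive Banach space, and let $V:Y\times W\to\mathbb R$ be measurable, and convex and continuous in its second variable. Let $J$ be a linear map from a vector space $E$ to the measurable functions $X\to W$. Let $\Omega:E\to(-\infty,\infty]$ be convex, and put $D=\{u:I[Ju]<\infty,\ \Omega(u)<\infty\}$.*

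*A point $u^*\in D$ with $I[Ju^*]\in\mathbb R$ minimizes $I[Ju]+\Omega(u)$ on $D$ if and only if there is a measurable $\alpha:Z\to W^*$ such that $\alpha\in\partial V(y,Ju^*(x))$ a.e. and*

$$\int\langle\alpha,Ju-Ju^*\rangle_{W^*,W}\,d\rho+\Omega(u)-\Omega(u^*)\ge0\qquad u\in D,$$

*with absolutely convergent integrals.*

**Proof** Repeat Section 4.2 with $h_u=Ju-Ju^*$ and $c(u)=\Omega(u)-\Omega(u^*)$, replacing products by pairings and absolute values by norms. Convexity of $\Omega$ gives $\int Q_t\,d\rho+c(u)\ge0$ in Lemma 4, and also the first inequality in (9). It remains to supply $M$ and $\alpha_u$.

Let $\sigma_0(z,w)$ be the directional derivative of $V(y,\cdot)$ at $Ju^*(x)$. It is jointly measurable, and continuous and sublinear in $w$. The function $M(z)=\sup_{\|w\|_W\le1}\sigma_0(z,w)$ is finite and measurable, and it bounds the norms of all subgradients. Compactness of $A$ therefore holds in the reflexive space $L^2(\mu;W^*)$.

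For $\alpha_u$ we use iterated directional derivatives, as in the proof of the max formula by Borwein and Lewis (2006, Section 3.1). Let $e_1,e_2,\dots$ be dense in $W$, put $e_0=h_u(z)$, and let $\sigma_{j+1}(z,\cdot)$ be the directional derivative of $\sigma_j(z,\cdot)$ at $e_j$. These functions are jointly measurable and sublinear in $w$, and they satisfy

$$-M\|w\|_W\le\sigma_{j+1}(z,w)\le\sigma_j(z,w),\qquad\sigma_{j+1}(z,\pm e_j)=\pm\sigma_j(z,e_j).$$

Their limit $\sigma$ is sublinear and Lipschitz in $w$, with $\sigma(z,e_j)+\sigma(z,-e_j)=0$ for all $j$. By density it is odd, hence linear. Since $\sigma\le\sigma_0$, it is a subgradient. Since $\sigma(z,-e_0)\le-\sigma_0(z,e_0)$, it agrees with $\sigma_0$ at $h_u(z)$. Finally, $\alpha_u(z)=\sigma(z,\cdot)$ is strongly measurable by Pettis' theorem. ■

## 5. Dealing with Unbounded Kernels

We return to scalar outputs and determine the kernels for which the representer system is equivalent to minimality.

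### 5.1 Motivations

Equation (3) tests optimality only along $\mathcal H_0$. If the risk is continuous, density of $\mathcal H_0$ makes this sufficient. Otherwise we need approximations whose values stay under control.

**Definition 7** *The kernel $K$ is $p$-admissible for $\nu$ if the following conditions hold.*

*(A1) $K_s\in L^p(\nu)$ for every $s\in X$.*

*(A2) For every $f\in\mathcal H$ there are $f_n\in\mathcal H_0$ such that*

$$\|f_n-f\|\to0\qquad\text{and}\qquad\int\operatorname{dist}\big(f_n(x),[0,f(x)]\big)^p\,d\nu(x)\to0.$$

In (A2), $f_n$ is a truncation of $f$ up to a small error in $L^p$. The function $f$ itself need not be integrable.

### 5.2 Main Theorem

Fix $\nu$ and $p$. A *$p$-problem* consists of a closed set $Y\subset\mathbb R$, a probability measure $\rho$ with marginal $\nu$, a $p$-loss, and a number $\lambda>0$. In this section, a pair *solves the system* if (2)–(4) hold for some $\alpha\in L^q(\rho)$.

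We say that $(\mathcal H,\mathcal B)$ has *property* $(R_p)$ if, in every $p$-problem, the regularized solutions are exactly the pairs that solve the system. This is the conclusion of the theorem of De Vito et al. (2004).

**Theorem 8**

1. *Every regularized solution of every $p$-problem solves the system if and only if all sections of $K$ and $K^{\mathcal B}$ belong to $L^p(\nu)$.*
2. *The following statements are equivalent.*

   *(a) $K$ is $p$-admissible for $\nu$.*

   *(b) $(\mathcal H,\mathcal B)$ has property $(R_p)$ for every RKHS $\mathcal B\subset L^p(\nu)$.*

   *(c) $(\mathcal H,\mathcal B)$ has property $(R_p)$ for some finite-dimensional $\mathcal B$, possibly $\{0\}$.*

   *(d) Condition (A1) holds, and $\varphi=0$ whenever $\varphi\in\mathcal H$ and $\beta\in L^q(\nu)$ satisfy*
   $$\varphi(s)=-\int K_s\beta\,d\nu\quad\text{for all }s\in X,\qquad\beta\varphi\ge0\quad\nu\text{-a.e.}$$

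If $\mathcal H\subset L^p(\nu)$, the inclusion is continuous, so any sequence in $\mathcal H_0$ converging to $f$ verifies (A2). Hence $p$-bounded kernels are $p$-admissible, and (a)⇒(b) contains the 2004 theorem. Section 7 gives admissible kernels with $\mathcal H\not\subset L^p(\nu)$. By (c)⇒(a), no weaker hypothesis on $K$ is possible, whether the offset is absent, constant or polynomial.

### 5.3 Proof

We need two lemmas. The first extends (3) from sections to other elements of $\mathcal H$.

**Lemma 9** *Let $K$ be $p$-admissible. Suppose that $\alpha\in L^q(\rho)$ and $\varphi\in\mathcal H$ satisfy $\varphi(s)=-\int K_s\alpha\,d\rho$ for all $s$. If $h\in\mathcal H$ and one of $(\alpha h)_+$ and $(\alpha h)_-$ is integrable, then $\alpha h$ is integrable and*

$$\int\alpha h\,d\rho=-\langle\varphi,h\rangle.$$

**Proof** The identity holds on $\mathcal H_0$ by linearity. Choose $h_n\to h$ as in (A2), and let $\tilde h_n(x)$ be the point of $[0,h(x)]$ nearest to $h_n(x)$. Then $\tilde h_n-h_n\to0$ in $L^p$, so Hölder's inequality gives

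$$\int\alpha\tilde h_n\,d\rho\to-\langle\varphi,h\rangle.$$

Moreover, $\tilde h_n\to h$ pointwise and $(\alpha\tilde h_n)_\pm\le(\alpha h)_\pm$. These bounds and Fatou's lemma give $\int(\alpha\tilde h_n)_\pm d\rho\to\int(\alpha h)_\pm d\rho$. One of these two limits is finite, and the differences converge to a finite number. Thus both limits are finite, and the identity follows. ■

The second lemma turns a failure of (A2) into a sign condition.

**Lemma 10** *Assume (A1), and let $\mathcal B\subset L^p(\nu)$ be finite-dimensional. If (A2) fails, there are $\varphi\in\mathcal H\setminus\{0\}$, $g\in\mathcal B$ and $\beta\in L^q(\nu)$ such that*

$$\varphi(s)=-\int K_s\beta\,d\nu\quad(s\in X),\qquad\int k\beta\,d\nu=0\quad(k\in\mathcal B),\tag{10}$$

$$\beta\,(\varphi+g)\ge0\qquad\nu\text{-a.e.}\tag{11}$$

**Proof** Let (A2) fail for $f$. Put $d(x,w)=\operatorname{dist}(w,[0,f(x)])$ and

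$$N(v)=\int d(x,v(x))^p\,d\nu,\qquad F(h,v)=\tfrac12\|h-f\|^2+N(v).$$

We have $N(0)=0$, and $N^{1/p}$ is Lipschitz on $L^p(\nu)$. So $F$ is a finite continuous convex function on $\mathcal H\times L^p(\nu)$. Let $\delta\ge0$ be its infimum on the subspace

$$L=\{(h,h+k):h\in\mathcal H_0,\ k\in\mathcal B\}.$$

By item 3 of Proposition 13, there is a functional $\ell(h,v)=\langle\varphi,h\rangle+\int\beta v\,d\nu$, with $\varphi\in\mathcal H$ and $\beta\in L^q(\nu)$, that vanishes on $L$ and satisfies $F-\ell\ge\delta$. Its vanishing on $L$ gives (10).

Choose $(h_n,v_n)=(h_n,h_n+g_n)\in L$ with $F(h_n,v_n)\to\delta$. This is a minimizing sequence for $F-\ell$ on the whole product space. Now $F-\ell$ is the sum of

$$F_1(h)=\tfrac12\|h-f\|^2-\langle\varphi,h\rangle\qquad\text{and}\qquad F_2(v)=N(v)-\int\beta v\,d\nu.$$

Hence $(h_n)$ and $(v_n)$ are minimizing sequences for $F_1$ and $F_2$. Completing the square shows that $h_n\to f+\varphi$ in $\mathcal H$, and therefore pointwise.

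Next we control the offsets. The weight $\omega=(1+|f|+\sup_n|h_n|)^{-1}$ is everywhere positive. Since

$$|g_n|\le|h_n|+|f|+d(\cdot,v_n),$$

the sequence $\omega g_n$ is bounded in $L^p$. The map $k\mapsto\|\omega k\|_{L^p}$ is a norm on the finite-dimensional image of $\mathcal B$ in $L^p$. Passing to a subsequence, we obtain $g\in\mathcal B$ with $g_n\to g$ in $L^p$ and a.e. Thus $v_n\to f+\varphi+g$ a.e.

Let $U$ be a measurable set on which $|f|+\sup_n|v_n|$ is bounded. Let $\hat v_n\in L^p$ equal $f$ on $U$ and $v_n$ elsewhere. Since $d(x,f(x))=0$,

$$\int_U\big[d(x,v_n)^p-\beta(v_n-f)\big]d\nu=F_2(v_n)-F_2(\hat v_n)\le F_2(v_n)-\inf F_2\longrightarrow0.$$

Dropping the nonnegative term and using dominated convergence, we get $\int_U\beta(\varphi+g)\,d\nu\ge0$. The same holds for all measurable subsets of $U$, and countably many such sets $U$ cover almost all of $X$. This proves (11).

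Finally, suppose that $\varphi=0$. Then $\delta\le(F-\ell)(f,0)=0$, so $N(v_n)\to0$ and $h_n\to f$. In the inequality

$$d(\cdot,h_n)\le d(\cdot,v_n)+|g_n|,$$

the right side converges in $L^p$ and the left side tends to zero pointwise. By Vitali's theorem, the left side tends to zero in $L^p$. Thus (A2) holds for $f$, a contradiction. ■

**Proof** [of Theorem 8] We shall build $p$-problems from a function $\beta\in L^q(\nu)$. If $p>1$, take $Y=\mathbb R$. If $p=1$, choose a bounded representative of $\beta$ and a compact interval $Y$ containing the values of $\pm\beta$. Whenever $|y|=|\beta(x)|$ almost surely, both $(yw)_+$ and $(1+yw)_+$ are $p$-losses. For $p>1$ this follows from Young's inequality.

*Item 1.* If all sections are in $L^p$, their multiples have finite risk by (5), and Theorem 3 applies.

Conversely, given $\beta\in L^q(\nu)$, let $y=\pm\beta(x)$ with equal probabilities, and let $V(y,w)=(1+yw)_+$. Since $(1+t)_++(1-t)_+\ge2$, every risk is at least $1=I[0]$. So $(0,0)$ is a regularized solution, and (2) forces $\alpha=y$. Absolute convergence in (3) and (4) means that $\beta K_s$ and $\beta K_s^{\mathcal B}$ are integrable. As $\beta$ is arbitrary, the converse of Hölder's inequality puts the sections in $L^p$.

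*(a)⇒(b).* Regularized solutions solve the system by item 1. Conversely, let $(f^\lambda,g^\lambda)$ solve it with coefficient $\alpha$. The inclusion $\mathcal B\subset L^p$ is continuous, so (4) and density give $\int\alpha k\,d\rho=0$ for all $k\in\mathcal B$. By (2),

$$\alpha v^\lambda\ge V(y,v^\lambda)-V(y,0)\ge-a(y).$$

Thus $\alpha f^\lambda=\alpha v^\lambda-\alpha g^\lambda$ has integrable negative part. By Lemma 9 with $\varphi=2\lambda f^\lambda$, it is integrable. Consequently $0\le V(y,v^\lambda)\le a(y)+\alpha v^\lambda$ shows that $I[v^\lambda]$ is finite.

For $(f,g)\in D$, inequality (8) now shows that $\alpha(f-f^\lambda)$ has integrable positive part. A second application of Lemma 9 gives (6) with equality. By Theorem 3, the pair is a regularized solution.

*(b)⇒(c).* Take $\mathcal B=\{0\}$.

*(c)⇒(a).* Item 1 gives (A1). It also gives $\mathcal B\subset L^p$, because a finite-dimensional RKHS is spanned by its sections. Suppose that (A2) fails, and take $\varphi,g,\beta$ from Lemma 10. Consider the $p$-problem with

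$$y=\beta(x),\qquad V(y,w)=(yw)_+,\qquad\lambda=\tfrac12.$$

We have $y\in\partial V(y,w)$ whenever $yw\ge0$. By (10) and (11), the pair $(\varphi,g)$ solves the system with $\alpha=y$. Its objective value is at least $\frac12\|\varphi\|^2>0$, whereas that of $(0,0)$ is zero. This contradicts $(R_p)$.

*(a)⇔(d).* Under (a), Lemma 9 applied to a pair $\varphi,\beta$ as in (d) gives $0\le\int\beta\varphi\,d\nu=-\|\varphi\|^2$, so $\varphi=0$. The converse is Lemma 10 with $\mathcal B=\{0\}$. ■

### 5.4 A Counterexample

Condition (A2) does not follow from (A1), even when the sections are bounded.

**Example 1** Let $X=\{1,2,\dots\}$ and $\nu(\{n\})=2^{-n}$. Put $c_0=0$ and, for $j\ge1$,

$$c_j=2c_{j-1}+2^{1-j},\qquad\psi_j=2^j\mathbf 1_{\{j\}}-2^{j+2}\mathbf 1_{\{j+1\}}.$$

Define

$$K(n,m)=1+\sum_{j\ge1}c_j\psi_j(n)\psi_j(m).$$

This is the constant kernel plus a positive semidefinite kernel, so $1\in\mathcal H$. Each section is bounded, because $K(n,m)=1$ for $|n-m|\ge2$. Since $\int\psi_j\,d\nu=-1$,

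$$\int K(n,m)\,d\nu(m)=1-2^n(c_n-2c_{n-1})=-1\qquad\text{for all }n.$$

Thus $\varphi=\beta=1$ violates (d) for every $p$.

Concretely, take the square loss, $y=0$, $\lambda=1$ and no offset. The only regularized solution is $0$. Nevertheless, $f=1$ solves the system with $\alpha=2$.

## 6. Dealing with Losses of Arbitrary Growth

We now keep the kernels $p$-bounded and ask what is required of the loss.

**Theorem 11** *Fix $\rho$ and a nonnegative loss $V$, and consider the following statements.*

*(a) $I[v]<\infty$ for every $v\in L^p(\nu)$.*

*(b) For all $\lambda>0$ and all $p$-bounded kernels $K$ and $K^{\mathcal B}$, the regularized solutions are exactly the pairs that satisfy (2)–(4) for some measurable $\alpha$.*

*Then (a) implies (b). The converse holds if $\nu$ is non-atomic, $V(y,\cdot)$ is differentiable at $0$ for $\rho$-almost every $(x,y)$, and $\inf_{v\in L^p(\nu)}I[v]<I[0]<\infty$.*

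The first implication is essentially the classical continuous case, so the point of the theorem is the converse. Its last hypothesis says that the zero function has finite risk and is not already optimal.

Condition (a) is weaker than (5). For example, it holds with $p=2$ for $V(y,w)=(1-yw)^2$ when $y$ is unbounded, square integrable and independent of $x$. It fails for every $p$ when $V(y,w)=e^{-yw}$, $y=\pm1$ and $\nu$ is non-atomic.

**Proof** Assume (a). Then $D=\mathcal H\times\mathcal B$, so regularized solutions satisfy (2)–(4) by Theorem 3. Conversely, suppose that (2)–(4) hold. Since $V\ge0$, condition (2) gives

$$|\alpha v|\le V(y,v^\lambda+v)+V(y,v^\lambda-v).$$

So $\alpha v$ is integrable for every $v\in L^p(\nu)$. By item 4 of Proposition 13, identity (7) extends from the spans of the sections to all of $\mathcal H\times\mathcal B$. This gives (6), and hence minimality.

Now assume (b) and the additional hypotheses. Suppose that $C=\{v\in L^p(\nu):I[v]<\infty\}$ is a proper subset of $L^p(\nu)$.

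We claim that $C$ has empty interior. Otherwise it contains a ball with some center $v_0$ and radius $r>0$. Given $v\in L^p$, non-atomicity provides a finite partition $(U_i)$ of $X$ with $\|(v-v_0)\mathbf 1_{U_i}\|_{L^p}<r$. Then

$$I[v]\le\sum_iI[v_0+(v-v_0)\mathbf 1_{U_i}]<\infty,$$

so $C=L^p$, a contradiction.

The sets $\{v:I[v]\le n\}$ are closed by Fatou's lemma, so $C$ is meager. Therefore

$$G=L^p(\nu)\setminus\bigcup_{n\ge1}\big(nC\cup(-nC)\big)$$

is comeager. Since $C$ is convex and contains $0$, each $v\in G$ is nonzero and satisfies $I[tv]=\infty$ for all $t\ne0$.

For $v\in G$, choose a real-valued representative. Take the $p$-bounded kernel $K(x,s)=v(x)v(s)$ and $\mathcal B=\{0\}$. Then $\mathcal H=\mathbb Rv$, and the regularized solution is $0$. Condition (2) forces $\alpha=\alpha_0:=V'(y,0)$. Evaluating (3) at a point where $v(s)\ne0$, we obtain

$$\alpha_0v\in L^1(\rho),\qquad\int\alpha_0v\,d\rho=0.\tag{12}$$

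By Baire's theorem, $G\cap(v+G)$ is nonempty for every $v\in L^p$. So every $v\in L^p$ is a difference of two elements of $G$, and (12) holds on all of $L^p$. Convexity now gives $I[v]\ge I[0]+\int\alpha_0v\,d\rho=I[0]$ for all $v\in L^p$, contrary to the hypothesis. ■

## 7. Smoothing Splines on the Half Line

Let $X=[0,\infty)$ and $m\ge1$. Let $\mathcal H$ consist of the functions

$$f(x)=\int_0^x\frac{(x-t)^{m-1}}{(m-1)!}f^{(m)}(t)\,dt,\qquad\|f\|^2=\int_0^\infty|f^{(m)}(t)|^2dt<\infty,$$

and let $\mathcal B$ be the polynomials of degree less than $m$ (see Wahba, 1990). The kernel of $\mathcal H$ is

$$K(x,s)=\frac1{((m-1)!)^2}\int_0^{\min\{x,s\}}(x-t)^{m-1}(s-t)^{m-1}dt.$$

It is $p$-bounded exactly when $\nu$ has a finite moment of order $(m-\frac12)p$.

**Corollary 12** *The pair $(\mathcal H,\mathcal B)$ has property $(R_p)$ if and only if $\int x^{(m-1)p}d\nu(x)<\infty$.*

**Proof** Property $(R_p)$ implies $\mathcal B\subset L^p(\nu)$ by item 1 of Theorem 8. This is the moment condition.

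Conversely, assume the moment condition. By Theorem 8 it is enough to show that $K$ is $p$-admissible. For $T>0$, let $\mathcal H_T$ be the closed subspace of those $h$ with $h^{(m)}=0$ a.e. on $(T,\infty)$. It contains $K_s$ for $s\le T$. These sections span a dense subspace of $\mathcal H_T$: an element orthogonal to all of them vanishes on $[0,T]$, so its $m$-th derivative vanishes almost everywhere. Furthermore,

$$|h(x)|\le\sqrt T\,x^{m-1}\|h\|\qquad h\in\mathcal H_T.$$

This proves (A1). It also shows that each element of $\mathcal H_T$ can be approximated by elements of $\mathcal H_0$ in $\mathcal H$ and in $L^p(\nu)$ simultaneously.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Given $f\in\mathcal H$, put $\tilde f_n(x)=\chi(x/n)f(x)$. Then $\tilde f_n\in\mathcal H_{2n}$ and $\tilde f_n(x)\in[0,f(x)]$. For $1\le j\le m$ we have $|f^{(m-j)}(x)|\le x^{j-1}\int_0^x|f^{(m)}|\,dt$. The Leibniz rule therefore gives

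$$|(f-\tilde f_n)^{(m)}(x)|\le C_{m,\chi}\,\mathbf 1_{[n,\infty)}(x)\Big(|f^{(m)}(x)|+\frac1x\int_0^x|f^{(m)}(t)|\,dt\Big).$$

By Hardy's inequality, the expression in parentheses is in $L^2(0,\infty)$. Hence $\tilde f_n\to f$ in $\mathcal H$. Choosing $f_n\in\mathcal H_0$ within $1/n$ of $\tilde f_n$ in both norms proves (A2). ■

For $m=1$, the representer system thus characterizes the minimizers for every input distribution.

For cubic splines ($m=2$) with the square loss and square integrable outputs, a second moment of $\nu$ suffices, whereas $2$-boundedness requires a third. This gain cannot be obtained from continuity of the risk. Suppose that $\int x^2d\nu<\infty$ but $\int x^{2\gamma}d\nu=\infty$ for some $\gamma\in(1,\frac32)$. The space $\mathcal H$ contains a function equal to $x^\gamma$ for $x\ge1$. Then $D$ is a proper linear subspace of $\mathcal H\times\mathcal B$, so the risk is not finite on any nonempty open set.

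## 8. Conclusion

A regularized solution always has a coefficient function in the subdifferential of the loss that certifies its optimality through (6). For $p$-losses, the integral equations are necessary exactly when the sections are $p$-integrable. They are necessary and sufficient, for all offset spaces in $L^p$, exactly when the kernel is $p$-admissible.

We have not characterized property $(R_p)$ for one fixed infinite-dimensional offset space. There admissibility remains sufficient if $\mathcal B\subset L^p(\nu)$, but the compactness step of Lemma 10 is not available.

## Appendix A. Facts from Convex and Functional Analysis

**Proposition 13**

1. *A convex function $F:\mathbb R\to\mathbb R$ has finite one-sided derivatives, and $\partial F(w)=[F'_-(w),F'_+(w)]$. As $t\downarrow0$, the quotient $(F(w+th)-F(w))/t$ decreases to $\max_{\xi\in\partial F(w)}\xi h$.*
2. *In a Banach space, closed convex sets are weakly closed. If the space is reflexive, bounded closed convex sets are weakly compact.*
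3. *Let $F$ be a finite continuous convex function on a Banach space, and let $L$ be a linear subspace with $\delta=\inf_LF>-\infty$. There is a continuous linear functional $\ell$ that vanishes on $L$ and satisfies $F\ge\delta+\ell$.*
4. *Let $1\le r<\infty$, and let $\gamma$ be a measurable function with $\gamma h\in L^r(\rho)$ for every $h$ in an RKHS. Then $h\mapsto\gamma h$ is continuous into $L^r(\rho)$.*

**Proof** Items 1 and 2 are standard; see Ekeland and Temam (1976). For item 3, separate the open convex set $\{(e,t):t>F(e)\}$ from the affine set $L\times\{\delta\}$. The separating functional vanishes on $L\times\{0\}$. Testing at $e=0$ shows that its coefficient of $t$ is nonzero, and normalizing this coefficient gives $\ell$. In item 4, the map has closed graph because RKHS convergence implies pointwise convergence. ■

## References

J. M. Borwein and A. S. Lewis. *Convex Analysis and Nonlinear Optimization*. Springer, second edition, 2006.

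H. Brezis and F. E. Browder. A property of Sobolev spaces. *Communications in Partial Differential Equations*, 4:1077–1083, 1979.

H. Brezis and F. E. Browder. Some properties of higher order Sobolev spaces. *Journal de Mathématiques Pures et Appliquées*, 61:245–259, 1982.

C. Carmeli, E. De Vito, and A. Toigo. Vector valued reproducing kernel Hilbert spaces of integrable functions and Mercer theorem. *Analysis and Applications*, 4:377–408, 2006.

A. Christmann, A. Van Messem, and I. Steinwart. On consistency and robustness properties of support vector machines for heavy-tailed distributions. *Statistics and Its Interface*, 2:311–327, 2009.

P. L. Combettes, S. Salzo, and S. Villa. Regularized learning schemes in feature Banach spaces. *Analysis and Applications*, 16, 2018. arXiv:1410.6847.

R. Correa, A. Hantoute, and P. Pérez-Aros. Characterizations of the subdifferential of convex integral functions under qualification conditions. *Journal of Functional Analysis*, 277, 2019. Theorem numbering as in arXiv:1804.10705.

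R. Correa, A. Hantoute, and P. Pérez-Aros. Qualification conditions-free characterizations of the ε-subdifferential of convex integral functions. *Applied Mathematics and Optimization*, 83, 2021. Theorem numbering as in arXiv:1804.00621.

E. De Vito, L. Rosasco, A. Caponnetto, M. Piana, and A. Verri. Some properties of regularized kernel methods. *Journal of Machine Learning Research*, 5:1363–1390, 2004.

I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. North-Holland, 1976.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

L. I. Hedberg. Two approximation problems in function spaces. *Arkiv för Matematik*, 16:51–81, 1978.

G. Kimeldorf and G. Wahba. A correspondence between Bayesian estimation on stochastic processes and smoothing by splines. *Annals of Mathematical Statistics*, 41:495–502, 1970.

S. Salzo and J. A. K. Suykens. Generalized support vector regression: duality and tensor-kernel representation. *Analysis and Applications*, 18, 2020. arXiv:1603.05876.

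I. Steinwart. Sparseness of support vector machines. *Journal of Machine Learning Research*, 4:1071–1105, 2003.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

G. Wahba. *Spline Models for Observational Data*. SIAM, 1990.

T. Zhang. Convergence of large margin separable linear classification. In *Advances in Neural Information Processing Systems 13*, pages 357–363. MIT Press, 2001.
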